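# Guaranteed Off-Nominal Reachable Set Approximation with the Sharp Volume Exponent for Strongly Accessible Control-Affine Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give inner and outer approximations of the reachable set of a control system whose dynamics, input set and initial set have changed by at most $\epsilon$, using precomputed nominal reachable sets. The nominal system is smooth and control-affine, with compact input and initial sets. Its Lie brackets of length at most $s$ are assumed to satisfy the strong accessibility rank condition on the closed nominal reachable set. Shrinking the nominal set away from its boundary is not sound in this setting. We instead transport the nominal sets of two nearby times along one fixed input. At every positive horizon, the resulting approximations differ by a volume $O(\epsilon^{a})$ for every $a<1/s$. Over this class of systems, no method achieves an exponent above $1/s$. The main step shows that the nominal reachable volume is Hölder continuous in time with every exponent below one. It also gives the optimal bound $n-1/s$ for the box dimension of the boundary of the reachable set.

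## I. Introduction

After a fault, a vehicle needs to know which states it can still reach and which it might enter. Outer approximations of reachable sets answer the second question, and are well developed [2]. Inner approximations answer the first. Methods for computing them exist [3], [4], but are expensive and need a model of the damaged system. When little is known about that system, one can work with the velocities common to all consistent models [5].

El-Kebir, Pirosmanishvili and Ornik [1] proposed to reuse a nominal reachable set computed at design time. They bound the deviation between nominal and off-nominal trajectories and remove a layer of that thickness along the boundary. Without convexity this rule can fail, because a fault may open a hole far from the boundary (Section II-B). Two questions remain. How can nominal sets be reused soundly? How much of a reachable set can a small fault destroy?

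We answer both for smooth control-affine systems satisfying a bracket condition of step $s$. A sound inner approximation is obtained by taking the nominal set at time $T-\delta$, with $\delta$ of order $\epsilon^{1/s}$, and following one fixed input up to time $T$. Our main result is that this loses a volume of at most $\epsilon^{1/s-o(1)}$ at **every** horizon $T>0$. The exponent $1/s$ is optimal in the worst case. We assume no convexity or genericity, and nothing about singular trajectories.

Soundness is a quantitative use of Krener's construction [6] and Sussmann's stability of normal reachability [7]. The fixed input resembles Sontag's universal nonsingular controls [8]. The difficulty is the volume estimate. For fully actuated symmetric systems, Cannarsa and Cardaliaguet proved that reachable sets have finite perimeter [9]. For symmetric driftless systems, the annular decay theorem of Colding–Minicozzi [10] and Tessera [11] gives Hölder continuity of the volume in time, with a small exponent depending on a doubling constant. We obtain every exponent below one, and allow drift.

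The proof magnifies the layer of newly reached states by Furstenberg's method [12]. A polynomial divergence argument of Margulis [13] then gives a complete flag of directions in which a trajectory can be displaced. If the layer were too large, it would recur along all of these directions, which is impossible. Related uses of semigroups in Carnot groups appear in [14].

Section II states the problem and recalls the short-time expansion of trajectories. Section III proves the main theorem. Section IV treats a ship model and proves optimality, and Section V concludes. The Appendix covers analytic systems and a consequence for groups of polynomial growth.

## II. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $d_{\mathrm H}$ for Hausdorff distance, $A_{+\rho}$ for the $\rho$-fattening of $A$, and $\operatorname{vol}$ for Lebesgue measure. Spaces of closed sets carry the topology of local Hausdorff (Kuratowski) convergence, which is compact and metrizable. The symbol $\operatorname{Ent}$ denotes Shannon entropy for discrete variables and differential entropy for continuous ones.

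### A. Problem Statement

The nominal system is
$$\dot x=f(t,x,u)=f_0(t,x)+\sum_{i=1}^m u_if_i(t,x),\qquad u(t)\in\mathscr U,\quad x(0)\in\mathscr X_0. \tag{1}$$
The $f_i$ are smooth on $\mathbb R^{1+n}$ and uniformly Lipschitz in $x$. Inputs are measurable. The sets $\mathscr U\subset\mathbb R^m$ and $\mathscr X_0\subset\mathbb R^n$ are nonempty and compact. Without loss of generality, $\mathscr U$ affinely spans $\mathbb R^m$. We denote the closure of the nominal reachable set at time $t$ by $\mathbb X_t$.

**Definition 1 (Off-nominal system).** An *off-nominal system of size $\epsilon$* has dynamics $\dot x=\bar f(t,x,u)$, a compact input set $\bar{\mathscr U}\subseteq\mathscr U$ and a compact initial set $\bar{\mathscr X}_0$, with
$$\sup\|\bar f-f\|\le\epsilon,\qquad d_{\mathrm H}(\bar{\mathscr U},\mathscr U)\le\epsilon,\qquad d_{\mathrm H}(\bar{\mathscr X}_0,\mathscr X_0)\le\epsilon .$$
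The map $\bar f$ is continuous and locally Lipschitz in $x$. It need not be affine in $u$. We write $\mathbb Y_t$ for the set of states reached exactly at time $t$.

**Problem 1.** From the nominal sets, construct $\mathbb X^-$ and $\mathbb X^+$ such that $\mathbb X^-\subseteq\mathbb Y_T\subseteq\mathbb X^+$ for every off-nominal system of size $\epsilon$, with $\operatorname{vol}(\mathbb X^+\setminus\mathbb X^-)$ as small as possible.

On $\mathbb R^{1+n}$, let $X_0=\partial_t+f_0\cdot\nabla_x$ and $X_i=f_i\cdot\nabla_x$. Fix $0<T_1\le T_2$ and an integer $s\ge1$.

**Assumption 1 (Strong accessibility of step $s$).** At every $(t,x)$ with $t\in[T_1,T_2]$ and $x\in\mathbb X_t$, the fields $X_1,\dots,X_m$ and the brackets of $X_0,\dots,X_m$ of lengths $2,\dots,s$ span $\{0\}\times\mathbb R^n$.

By continuity, the spanning condition holds on a compact neighborhood $K$ of $\{(t,x):t\in J,\ x\in\mathbb X_t\}$, for some compact interval $J\subset(0,\infty)$ with $[T_1,T_2]$ in its interior.

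### B. Trajectory Deviation

Match initial states and input values by Borel nearest-point selections. Gronwall's inequality gives
$$d_{\mathrm H}(\mathbb X_t,\mathbb Y_t)\le C_0\epsilon,\qquad t\in J. \tag{2}$$

This does not justify shrinking from the boundary. Take $\dot x=u$ in the plane, with $\mathscr U$ the unit disc, $\bar{\mathscr U}=(1-\epsilon)\mathscr U$, and $\mathscr X_0=\bar{\mathscr X}_0$ the unit circle. Then $\mathbb X_1$ is the disc of radius $2$, and matched trajectories deviate by at most $\epsilon$. Yet $0\notin\mathbb Y_1$. Thus the inclusion in [1, Theorem 2(iii)] fails in general.

### C. Short-Time Expansion

Consider the free associative algebra on $e_0,\dots,e_m$, with words longer than $s$ set to zero. Let $\mathfrak g$ be the Lie algebra generated by the $e_i$, and let $G=\exp\mathfrak g$. The dilation $\Delta_r$ multiplies words of length $k$ by $r^k$. A vector is *homogeneous* if it lies in a single degree.

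The coefficient of $e_0$ is a homomorphism $\tau:G\to\mathbb R$. Put $H=\ker\tau$. Its Lie algebra $\mathfrak h$ is spanned by $e_1,\dots,e_m$ and the brackets of length at least two. Fix a left-invariant Carnot–Carathéodory distance $d$ on $G$, and let $B_r$ be the closed ball of radius $r$ about $1$ in $H$. Normalize Haar measure on $H$ so that $|B_r|=r^Q$, where $Q\ge1$ is the homogeneous dimension.

The *signature* of a function $c=(c_0,\dots,c_m)$ is the final value of the solution of $\dot g=g\sum c_ie_i$ with $g(0)=1$. The signature of an input $u$ is that of $(1,u)$. Concatenation multiplies signatures. For $q\in\mathbb R^{1+n}$ and $g=\sum g_{i_1\dots i_k}e_{i_1}\cdots e_{i_k}$, define
$$q*g=\sum g_{i_1\dots i_k}\,(X_{i_1}\cdots X_{i_k}\mathrm{id})(q).$$
This is linear in $g$, and for $g\in G$ it advances time by exactly $\tau(g)$.

By the Chen–Fliess expansion [15], if $c$ has signature $g$ and $\int\|c\|=O(r)$, the solution of $\dot q=\sum c_iX_i(q)$ from $q$ ends at
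$$q*g+O(r^{s+1}). \tag{3}$$
By Chow's theorem, the elements of a bounded subset of $G$ are signatures of paths of bounded length. Hence
$$(q*\Delta_rg)*\Delta_rg'=q*\Delta_r(gg')+O(r^{s+1}). \tag{4}$$
Both estimates are uniform on bounded sets.

The vectors $e(u)=e_0+\sum u_ie_i$, $u\in\mathscr U$, generate $\mathfrak g$. Krener's construction [6] therefore gives $u^1,\dots,u^N\in\mathscr U$, with $N=\dim G$, such that
$$(t_1,\dots,t_N)\mapsto\exp(t_1e(u^1))\cdots\exp(t_Ne(u^N))$$
maps an open set of positive durations diffeomorphically onto an open set $\mathcal O\subset G$. After a dilation, $\mathcal O_1=\mathcal O\cap\tau^{-1}(1)$ contains a point $p_*$.

**Definition 2 (Reference input).** Let $w:[0,1]\to\mathscr U$ be the piecewise constant input corresponding to $p_*$. It depends only on $\mathscr U$ and $s$. Let $\Phi_{t,\delta}$ be the nominal flow from time $t$ to $t+\delta$ under the input $w((\cdot-t)/\delta)$. Set
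$$\mathbb X^-_{T,\delta}=\Phi_{T-\delta,\delta}(\mathbb X_{T-\delta}),\qquad \mathbb X^+_{T,\delta}=\Phi_{T,\delta}^{-1}(\mathbb X_{T+\delta}).$$

Finally, let $S_r$ be the closure of the set of signatures of inputs of duration $r$. It is connected, since two inputs can be joined by moving a splicing time. We record the following properties.

**(S)** The set $S_r=\Delta_rS_1\subset\tau^{-1}(r)$ is compact and connected, $S_rS_{r'}\subseteq S_{r+r'}$, and $\mathcal O_1\subseteq S_1$ is nonempty and open in $\tau^{-1}(1)$.

## III. Main Results

### A. Exact Steering

**Lemma 1.** Let Assumption 1 hold and let $\mathcal O'\subset\mathcal O$ be compact. There are $c_1,r_1>0$ with the following property. Let $q=(t,x)\in K$, $p\in\mathcal O'$, $r\le r_1$, and write $q*\Delta_rp=(t',x')$. Every off-nominal system of size $c_1r^s$ can steer any state within $c_1r^s$ of $x$ at time $t$ to any state within $c_1r^s$ of $x'$ at time $t'$.

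*Proof.* Choose a basis of $\mathfrak h$ consisting of Lie monomials $A_j$, of lengths $\ell_j$. Write $A_j(q)\in\mathbb R^n$ for the corresponding bracket of vector fields. Let $a(\xi)$ be the least-norm solution of $\sum a_jA_j(q)=\xi$. This linear map is bounded uniformly on $K$. For a small fixed $\rho$, all $r\le1$ and $\|\xi\|\le\rho$,
$$p(\xi)=p\exp\Big(\sum_j r^{s-\ell_j}a_j(\xi)A_j\Big)$$
lies in $\mathcal O$ and satisfies $\tau(p(\xi))=\tau(p)$. Moreover,
$$\Delta_rp(\xi)=\Delta_rp+r^s\sum_j a_j(\xi)A_j+O(r^{s+1}).$$

Take the durations corresponding to $p(\xi)$, multiply them by $r$, and replace each $u^k$ by a nearest point of $\bar{\mathscr U}$. The off-nominal endpoint $F(\xi)$ from the given state is continuous in $\xi$. By (3) and Gronwall's inequality,
$$\|F(\xi)-x'-r^s\xi\|\le C(r+c_1)r^s.$$
Let $y$ be the target. For small $c_1,r_1$, the map $\xi\mapsto\xi+r^{-s}(y-F(\xi))$ sends the ball of radius $\rho$ into itself. Brouwer's theorem gives $F(\xi)=y$. ∎

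The lemma applies in particular to the nominal system.

### B. Rays and Shadows

This subsection and the next use only the group with its dilations and distance, together with (S).

**Definition 3.** A *ray* is a map $\gamma:(-\infty,0]\to G$ with $\gamma(0)=1$ and $\gamma(t)^{-1}\gamma(t')\in S_{t'-t}$ for $t<t'$. Its *shadow* is
$$C_\gamma=\bigcup_{R>r>0}\gamma(-R)\,S_{R-r}\,\Delta_r\mathcal O_1 .$$
A closed set $E\subseteq H$ is *exposed* if every $y\in E$ has a ray $\gamma$ with $yC_\gamma\cap E=\emptyset$.

A ray models the magnified end of a trajectory. Its shadow models the states reached robustly by branching off it.

Rays are uniformly Lipschitz, so they form a compact space under locally uniform convergence. Each shadow is a nonempty open subset of $H$. If $\gamma_\nu\to\gamma$, every point of $C_\gamma$ has a neighborhood contained in $C_{\gamma_\nu}$ for all large $\nu$. Thus
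$$\text{the condition } yC_\gamma\cap E=\emptyset \text{ is closed in }(y,\gamma,E). \tag{5}$$
For $b>0$, the ray $\gamma^b(t)=\Delta_b\gamma(t/b)$ has shadow $\Delta_bC_\gamma$.

Changing the input before time $-R$ translates the rest of the ray on the left by an element of
$$M(R)=\bigcup_{R'>R}\gamma(-R')\,S_{R'-R}\,\gamma(-R)^{-1}\subseteq H.$$
By (S), $M(R)$ is connected, contains $1$, and decreases with $R$. Concatenation gives two further facts.

- **(M1)** For each $p\in M(R)$ there is $R'$ with $M(R')p\subseteq M(R)$.
- **(M2)** Each point of $C_\gamma$ has a neighborhood $V$ with $M(R)V\subseteq C_\gamma$ for some $R$.

For a subgroup $Z\subseteq H$, put
$$\Sigma_Z(\gamma)=\bigcap_{R>0}\overline{ZM(R)}.$$

**Definition 4 (Flag).** Homogeneous vectors $v_1,\dots,v_k\in\mathfrak h$ form a *flag* if, with $Z_0=\{1\}$ and $Z_i=Z_{i-1}\exp(\mathbb Rv_i)$, each $\exp(\mathbb Rv_i)$ normalizes $Z_{i-1}$ and is not contained in it. The flag is *complete* if $Z_k=H$. It is *available* to $\gamma$ if $\exp(tv_i)\in\Sigma_{Z_{i-1}}(\gamma)$ for all $i$ and all $t\ge0$.

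The $Z_i$ are closed, connected, dilation-invariant subgroups. They need not be normal in $H$.

**Lemma 2.** Let a flag $v_1,\dots,v_k$, possibly empty, be available to $\gamma$.

(i) For every $i$ and $t\ge0$, $\exp(tv_i)Z_{i-1}C_\gamma\subseteq Z_{i-1}C_\gamma$.

(ii) If $Z_k\ne H$, there is $\zeta\in\mathfrak h$ such that $\exp(\mathbb R\zeta)$ normalizes $Z_k$, is not contained in $Z_k$, and $\exp(t\zeta)\in\Sigma_{Z_k}(\gamma)$ for all $t\ge0$.

*Proof.* (i) Let $h=\exp(tv_i)$ and $y\in C_\gamma$, and take $V,R$ from (M2). Choose $z\in Z_{i-1}$ and $p\in M(R)$ with $zp$ so close to $h$ that $(zp)^{-1}hy\in V$. Then $hy\in zpV\subseteq Z_{i-1}C_\gamma$. The claim follows because $h$ normalizes $Z_{i-1}$.

(ii) Malcev coordinates identify $Z_k\backslash H$ with a Euclidean space on which $H$ acts polynomially from the right, with the identity coset $o$ at the origin [16, §1.2]. The image of $\Sigma_{Z_k}(\gamma)$ in this space is
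$$F_0=\bigcap_R\overline{oM(R)}.$$
Let $F_i$ be the closed set of points of $F_0$ fixed by $Z_i$. We first show that
$$x\in F_i,\quad h\in\Sigma_{Z_i}(\gamma)\quad\Longrightarrow\quad xh\in F_0 . \tag{6}$$
Let $z\in Z_i$ and $p\in M(R)$, and take $R'$ from (M1). Since $x\in\overline{oM(R')}$, we have $xzp=xp\in\overline{oM(R)}$. Letting $zp\to h$ proves (6).

Next we show by induction that $o$ is an accumulation point of every $F_i$. For $R'\ge R$, the set $M(R)$ contains
$$\gamma(-2R')\,\Delta_{R'}\mathcal O_1\,\gamma(-R')^{-1}=\Delta_{R'}(g\mathcal O_1g'),\qquad g\in S_2^{-1},\ g'\in S_1 .$$
Each $g\mathcal O_1g'$ is open in $H$, so it is not contained in $Z_k$. By compactness, it contains a point whose distance from $Z_k$ is bounded below independently of $g,g'$. Letting $R'\to\infty$ shows that $oM(R)$ is unbounded. It is also connected, so it meets every sphere about $o$. By nested compactness, so does $F_0$.

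Suppose now that $x_\nu\to o$ in $F_{i-1}\setminus\{o\}$. If infinitely many $x_\nu$ are fixed by $\exp(\mathbb Rv_i)$, they lie in $F_i$ and the induction step is done. Otherwise we may assume that the curves $t\mapsto x_\nu\exp(tv_i)$ are nonconstant polynomials, of bounded degree. They stay in $F_{i-1}$ for $t\ge0$, by (6) and because $\exp(tv_i)$ normalizes $Z_{i-1}$.

Fix $\rho>0$, and let $t_\nu$ be the first time at which the curve has norm $\rho$. Since $o$ is fixed, $t_\nu\to\infty$. Markov's inequality for polynomials bounds the speed at $t_\nu$ by $C\rho/t_\nu$. Any limit of $x_\nu\exp(t_\nu v_i)$ is therefore fixed by the flow, and is a point of $F_i$ of norm $\rho$. This completes the induction.

The points fixed by $Z_k$ form the Lie group $\mathcal N/Z_k$, where $\mathcal N$ is the normalizer of $Z_k$ in $H$. By (6), $F_k$ is a closed subsemigroup of this group. It contains elements $\exp\zeta_\nu$ with $0\ne\zeta_\nu\to0$. Taking powers shows that it contains $\exp(t\zeta)$ for all $t\ge0$, where $\zeta$ is a limit of $\zeta_\nu/\|\zeta_\nu\|$. Any lift of $\zeta$ proves (ii). ∎

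**Lemma 3.** Let $b>1$, and let a probability measure on rays be invariant and ergodic under $\gamma\mapsto\gamma^b$. Then a single complete flag is available to almost every ray.

*Proof.* Suppose an incomplete flag $v_1,\dots,v_k$ is available almost surely. Choose a graded complement of the Lie algebra of $Z_k$ in that of its normalizer. Let $W(\gamma)$ be the set of unit vectors $\zeta$ in this complement with $\exp(t\zeta)\in\Sigma_{Z_k}(\gamma)$ for all $t\ge0$. It is compact, and nonempty by Lemma 2(ii). Its graph is defined by countably many open conditions, so $W$ is measurable for the completed measure.

The set $W(\gamma^b)$ is obtained from $W(\gamma)$ by applying $\Delta_b$ and normalizing. Under iteration, each $\zeta$ converges to its normalized component of highest degree. By Poincaré recurrence, almost surely $W(\gamma^{b^l})\to W(\gamma)$ along some sequence $l\to\infty$. Hence $W(\gamma)$ contains a homogeneous vector.

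The compact set of homogeneous vectors in $W(\gamma)$ is unchanged by $\gamma\mapsto\gamma^b$, so it is almost surely constant. Any of its elements extends the flag. After $\dim H$ steps the flag is complete. ∎

### C. Exposed Sets Have Codimension at Least One

**Proposition 1.** For every $D>Q-1$ and all sufficiently small $\kappa$, every exposed set $E\subseteq B_1$ can be covered by at most $\kappa^{-D}$ balls of radius $\kappa$.

*Proof.* Suppose the claim fails along sets $E_\nu$ and radii $\kappa_\nu\to0$. Decreasing $D$, write $D=Q-1+4\theta$ with $0<\theta<1/4$. Fix an integer $b$ with $b^\theta\ge7^Q$.

*Step 1: an ergodic measure of large entropy.* Let $\mathcal A$ be a maximal $1/b$-separated subset of $B_1$. For $a\in\mathcal A^{\mathbb N}$, put
$$\pi(a)=a_1\,\Delta_{b^{-1}}(a_2)\,\Delta_{b^{-2}}(a_3)\cdots .$$
Every point of $B_1$ has such an expansion, and $\pi(a)$ is within $2b^{-k}$ of its $k$-th partial product.

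Given $y\in H$, the condition $d(\pi(a),y)\le b^{-k}$ leaves at most $7^{Qk}$ choices for $(a_1,\dots,a_k)$. Indeed, once the earlier digits are known, each digit lies in a prescribed ball of radius $3/b$, which contains at most $7^Q$ points of $\mathcal A$.

Let $\Omega$ be the space of triples $(E,a,\gamma)$ with $E\subseteq H$ closed, $\pi(a)\in E$, and $\pi(a)C_\gamma\cap E=\emptyset$. It is compact by (5), and carries the continuous map
$$\sigma(E,a,\gamma)=\big(\Delta_b(a_1^{-1}E),\,(a_2,a_3,\dots),\,\gamma^b\big).$$
For a probability measure $\mu$ on $\Omega$, let $\mathcal E_k(\mu)=\operatorname{Ent}_\mu(a_1,\dots,a_k\mid E)$. This is the infimum of $\int-\log P(a_1,\dots,a_k\mid E)\,d\mu$ over positive probability kernels $P$ continuous in $E$. So it is concave and upper semicontinuous in $\mu$. The chain rule gives
$$\mathcal E_{k+l}(\mu)\le\mathcal E_k(\mu)+\mathcal E_l(\sigma^k_*\mu). \tag{7}$$

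We follow Misiurewicz's proof of the variational principle [17]. Let $l$ be the least integer with $2b^{-l}\le\kappa_\nu$. The expansions of points of $E_\nu$ begin with at least $\kappa_\nu^{-D}$ different words of length $l$. Choose one triple $(E_\nu,a,\gamma)\in\Omega$ for each word, and let $\mu_\nu$ be uniform on these triples. Then $\mathcal E_l(\mu_\nu)\ge lD\log b-O(1)$.

Apply (7) to blocks of length $k$, sum over the $k$ possible offsets, and use concavity:
$$k\,\mathcal E_l(\mu_\nu)\le l\,\mathcal E_k\Big(\frac1l\sum_{i<l}\sigma^i_*\mu_\nu\Big)+O(k^2).$$
Any limit $\mu$ of these averages is invariant and satisfies
$$\mathcal E_k(\mu)\ge kD\log b\quad\text{for all }k. \tag{8}$$

On invariant measures, $\inf_k\mathcal E_k/k=\lim_k\mathcal E_k/k$ is upper semicontinuous. It is affine, because mixing two measures adds at most $\log2$ to the average of $\mathcal E_k$. Its maximum is therefore attained at an extreme point, and we may take $\mu$ in (8) ergodic.

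Write $\hat E=\pi(a)^{-1}E$. Then $1\in\hat E$, $C_\gamma\cap\hat E=\emptyset$, and $\hat E\circ\sigma=\Delta_b\hat E$.

*Step 2: recurrence in every homogeneous direction.* Let $v\in\mathfrak h$ be nonzero and homogeneous of degree $j$. We claim that there is $c_v>0$ such that, for every compact family $\mathcal R$ of closed sets with $\mu(\hat E\in\mathcal R)\ge1-c_v$ and every integer $l\ge0$,
$$\mu\Big(\exp(tv)\hat E\in\mathcal R\ \text{ for some }t\in[b^{jl},b^{j(l+1)}]\Big)\ge c_v . \tag{9}$$

Fix a large $k$. Sample a triple from $\mu$, independently sample $\eta$ uniformly from $B_{b^{-k}}$, and put $y=\pi(a)\eta$. Given $E$, the mutual information between $y$ and the first $k$ digits is at least $\mathcal E_k(\mu)-kQ\log7$. Given the whole triple, $y$ has entropy $-kQ\log b$. So (8) gives
$$\operatorname{Ent}(y\mid E)\ge-(1-3\theta)k\log b .$$

Extend $v$ to a homogeneous basis of $\mathfrak h$. Let $\lambda$ be the $v$-coordinate of $\log y$, and write $y=z\exp(\lambda v)$, so that $\log z$ has $v$-coordinate zero. The change of variables $y\mapsto(z,\lambda)$ is triangular with constant Jacobian, and $z,\lambda$ are bounded. Hence
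$$\operatorname{Ent}(\lambda\mid E,z)\ge-(1-3\theta)k\log b-O(1).$$
Put $\lambda_i=\lfloor b^{ji}\lambda\rfloor$. Then
$$\operatorname{Ent}(\lambda_i\mid E,z)\ge\operatorname{Ent}(\lambda\mid E,z)+ji\log b .$$
At $i=\lfloor(1-\theta)k\rfloor$ the right side is at least $2\theta k\log b-O(1)$, while $\operatorname{Ent}(\lambda_0)=O(1)$. For large $k$, the chain rule therefore gives an index $1\le i\le(1-\theta)k$ with
$$\operatorname{Ent}(\lambda_i\mid E,z,\lambda_{i-1})\ge\theta\log b\ge\log7 .$$

Take a second sample, conditionally independent given $(E,z,\lambda_{i-1})$, and mark it with primes. The conditional law of $\lambda_i$ is supported on $b^j$ consecutive integers. Its entropy is thus at least $\log3$ with probability bounded below in terms of $b,j$. Two independent samples from a law with that much entropy differ by at least $2$ with probability bounded below. This follows by compactness, since probability zero would force entropy at most $\log2$. By symmetry,
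$$\Pr(\lambda_i-\lambda_i'\ge2)\ge2c_v$$
for some $c_v>0$ depending only on $b,j$. On this event, $b^{-ji}\le\lambda-\lambda'\le b^{-j(i-1)}$.

The two samples share $E$ and $z$, so
$$\hat E'=\eta'\exp\big((\lambda-\lambda')v\big)\eta^{-1}\hat E .$$
Apply $\Delta_{b^{i+l}}$. By invariance, each of the two dilated sets has the law of $\hat E$. Thus, with $\mu$-probability at least $2c_v-c_v$, we have $\eta_1\exp(tv)\eta_2\hat E\in\mathcal R$ for some $t\in[b^{jl},b^{j(l+1)}]$ and some $\eta_1,\eta_2\in B_{b^{l-\theta k}}$. These events decrease as $k\to\infty$. By compactness their intersection is the event in (9).

*Step 3: contradiction.* Lemma 3 gives a complete flag available almost surely. Choose a set $\Gamma$ of rays to which it is available, such that $\Gamma$ has full measure, is a countable union of compact sets, and is invariant under $\gamma\mapsto\gamma^b$. We show by induction on $i$ that, almost surely,
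$$Z_iC_{\gamma'}\cap\hat E=\emptyset\quad\text{for some }\gamma'\in\Gamma. \tag{10}$$
This event is Borel by (5), and $\sigma$ maps it into itself. So its probability is zero or one. For $i=0$ it is one.

Assume (10) for $i-1$, and put $v=v_i$. Choose a compact $\Gamma'\subseteq\Gamma$ so large that the compact family
$$\mathcal R=\{F:\ Z_{i-1}C_{\gamma'}\cap F=\emptyset\text{ for some }\gamma'\in\Gamma'\}$$
contains $\hat E$ with probability at least $1-c_v$. With probability at least $c_v$, the event in (9) then occurs for infinitely many $l$. In that case there are $t_\nu\to\infty$ and $\gamma_\nu\in\Gamma'$ with
$$\exp(-t_\nu v)Z_{i-1}C_{\gamma_\nu}\cap\hat E=\emptyset .$$
By Lemma 2(i), the same holds with any $t\ge-t_\nu$ in place of $-t_\nu$. By (5), a limit of the $\gamma_\nu$ in $\Gamma'$ satisfies (10) for $i$. The event has positive probability, hence probability one.

At the end of the flag $Z_i=H$, and (10) contradicts $1\in\hat E$. ∎

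### D. The Layer of Newly Reached States

**Proposition 2.** Let Assumption 1 hold and let $0<\beta<1$. The layer $L=\mathbb X_T\setminus\mathbb X^-_{T,\delta}$ has volume $O(\delta^\beta)$ as $\delta\to0$, uniformly for $T\in J$.

*Proof.* For $h\in H$, write $x*h$ for the state component of $(T,x)*h$. Fix a closed Euclidean ball $\mathcal B$ containing $(\mathbb X_t)_{+1}$ for all $t\in J$. For $x\in\mathcal B$, define
$$E_{x,r}=\{h\in B_2:\ \operatorname{dist}(x*\Delta_rh,L)\le r^{s+1/2}\}.$$

*Step 1: limits are exposed.* Consider a sequence of parameters $(T,\delta,x,r)$ with $r\to0$ and $\delta/r\to0$, along which $E_{x,r}$ converges to $E$. We show that $E$ is exposed. The sequence index $\nu$ is omitted from these four parameters.

Let $h\in E$. Choose $h_\nu\to h$ and $y_\nu\in L$ with $y_\nu=x*\Delta_rh_\nu+o(r^s)$. Choose nominal trajectories ending within $o(r^s)$ of $y_\nu$ at time $T$. Define $\gamma_\nu(-R)$ by applying $\Delta_{1/r}$ to the inverse of the signature of the input on $[T-rR,T]$. Along a subsequence, $\gamma_\nu$ converges to a ray $\gamma$.

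Suppose $h'\in E\cap hC_\gamma$, say
$$h'=h\gamma(-R)\,g\,\Delta_\rho p,\qquad g\in S_{R-\rho},\quad p\in\mathcal O_1 .$$
Since $\mathcal O_1$ is relatively open, we may assume that $g$ is the signature of an input. Follow the chosen trajectory until time $T-rR$, and then apply this input with time scaled by $r$. By (3) and (4), we reach a point
$$q_\nu=(T,x)*\Delta_r\big(h_\nu\gamma_\nu(-R)g\big)+o(r^s)$$
at time $T-r\rho$. It lies in $K$ for large $\nu$.

Choose $h'_\nu\to h'$ and $y'_\nu\in L$ in the same way as for $h$. Again by (3) and (4),
$$\big(T-\delta,\ \Phi_{T-\delta,\delta}^{-1}(y'_\nu)\big)=q_\nu*\Delta_{r\rho}p_\nu+o(r^s),$$
where
$$\Delta_\rho p_\nu=\big(h_\nu\gamma_\nu(-R)g\big)^{-1}h'_\nu\,\Delta_{\delta/r}p_*^{-1}.$$
The time coordinates agree exactly, and $p_\nu\to p\in\mathcal O$. Lemma 1 for the nominal system gives $\Phi_{T-\delta,\delta}^{-1}(y'_\nu)\in\mathbb X_{T-\delta}$ for large $\nu$. This contradicts $y'_\nu\in L$.

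*Step 2: iteration over scales.* Apply Proposition 1 with $Q-1<D<Q-\beta$, after dilating by $1/2$. It gives $\kappa\in(0,1)$ such that every exposed $E\subseteq B_2$ satisfies $|EB_{2\kappa}|\le\frac12(\kappa/2)^\beta$. By Step 1 and compactness, there is $r_0>0$ such that
$$|E_{x,r}B_\kappa|\le\tfrac12(\kappa/2)^\beta \tag{11}$$
whenever $T\in J$, $x\in\mathcal B$, $r\le r_0$ and $\delta\le r_0r$. We decrease $r_0$ below as needed. Put
$$V(r)=\{x\in\mathcal B:\ \operatorname{dist}(x*\Delta_rh,L)\le r^{s+1/2}\text{ for some }h\in B_1\}.$$
This compact set contains $L$ and lies within $O(r)$ of $\mathbb X_T$.

Suppose $x\in\mathcal B$, $h\in B_1$ and $x*\Delta_rh\in V(\kappa r)$. By (4), some $h''\in B_\kappa$ satisfies
$$\operatorname{dist}\big(x*\Delta_r(hh''),L\big)\le(\kappa r)^{s+1/2}+O(r^{s+1})\le r^{s+1/2}.$$
Hence $h\in E_{x,r}B_\kappa$ and $x\in V(2r)$.

For each $h\in B_1$, the map $x\mapsto x*\Delta_rh$ is $O(r)$-close to the identity in $C^1(\mathcal B)$. Its image contains $V(\kappa r)$, and its Jacobian is at most $2$. Averaging over $h$ and using Fubini's theorem and (11),
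$$\operatorname{vol}V(\kappa r)\le2\int_{V(2r)}\big|\{h\in B_1:x*\Delta_rh\in V(\kappa r)\}\big|\,dx\le(\kappa/2)^\beta\operatorname{vol}V(2r).$$
Iterate over $r=r_0(\kappa/2)^k$ for as long as $r\ge\delta/r_0$. This gives $\operatorname{vol}L=O(\delta^\beta)$. ∎

### E. Guaranteed Approximations

**Theorem 1 (Off-nominal approximation with the sharp exponent).** Let system (1) satisfy Assumption 1. There are $c,\delta_0>0$ such that the following hold for $T\in[T_1,T_2]$ and $0<\delta\le\delta_0$.

(i) Every off-nominal system of size $\epsilon\le c\delta^s$ satisfies
$$\mathbb X^-_{T,\delta}\subseteq\mathbb Y_T\subseteq\mathbb X^+_{T,\delta}.$$
The first inclusion remains true if $\mathbb X_{T-\delta}$ is replaced by its $c\delta^s$-fattening in Definition 2.

(ii) For every $\beta\in(0,1)$ there is $C_\beta$, independent of $T$ and $\delta$, such that
$$\operatorname{vol}\big(\mathbb X^+_{T,\delta}\setminus\mathbb X^-_{T,\delta}\big)\le C_\beta\,\delta^\beta .$$
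With $\delta=(\epsilon/c)^{1/s}$, this volume is $O(\epsilon^a)$ for every $a<1/s$.

(iii) For almost every $T$, the volume is $O(\delta)$, and hence $O(\epsilon^{1/s})$, with a constant depending on $T$.

*Proof.* (i) Let $x\in(\mathbb X_{T-\delta})_{+c\delta^s}$. By (2), some point of $\mathbb Y_{T-\delta}$ lies within $(C_0+2)c\delta^s$ of $x$. By (3), $\Phi_{T-\delta,\delta}(x)$ is within $O(\delta^{s+1})$ of the state component of $(T-\delta,x)*\Delta_\delta p_*$. For small $c,\delta_0$, Lemma 1 gives $\Phi_{T-\delta,\delta}(x)\in\mathbb Y_T$.

If $y\in\mathbb Y_T$, then by (2) a nominally reachable state lies within $(C_0+1)c\delta^s$ of $y$. Lemma 1 for the nominal system, at $q=(T,y)$, gives $\Phi_{T,\delta}(y)\in\mathbb X_{T+\delta}$.

(ii) Put $\mathcal V(t)=\operatorname{vol}\mathbb X_t$. We have $\mathbb X^-_{T,\delta}\subseteq\mathbb X_T\subseteq\mathbb X^+_{T,\delta}$, and the flows have Jacobian $1+O(\delta)$. Therefore
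$$\operatorname{vol}(\mathbb X_T\setminus\mathbb X^-_{T,\delta})=\mathcal V(T)-\mathcal V(T-\delta)+O(\delta), \tag{12}$$
$$\operatorname{vol}(\mathbb X^+_{T,\delta}\setminus\mathbb X^-_{T,\delta})=\mathcal V(T+\delta)-\mathcal V(T-\delta)+O(\delta). \tag{13}$$
Apply (12) and Proposition 2 at $T$ and at $T+\delta$.

(iii) By (12), $\mathcal V(t)+Ct$ is nondecreasing for some $C$. So $\mathcal V$ is differentiable almost everywhere, and (13) gives the claim. ∎

**Corollary 1.** Under Assumption 1, $t\mapsto\operatorname{vol}\mathbb X_t$ is Hölder continuous on $[T_1,T_2]$ with every exponent below one. For every $T\in[T_1,T_2]$, the boundary of the nominal reachable set has upper box dimension at most $n-1/s$.

*Proof.* The first claim follows from (12) and Proposition 2. For the second, the dynamics $f(t,x-\xi,u)$ and initial set $\mathscr X_0+\xi$ form an off-nominal system of size $O(\|\xi\|)$, whose reachable set is the nominal one translated by $\xi$. A point at distance less than $\rho$ from the boundary lies in one such translate and outside another, with $\|\xi\|\le\rho$. By Theorem 1, these points have volume $O(\rho^a)$ for every $a<1/s$. ∎

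*Remark 1.* To certify a state online, integrate the nominal system backward under $w$ for time $\delta$, and look up the result in the stored set $\mathbb X_{T-\delta}$. By (i), the stored set may be an outer approximation with Hausdorff error at most $c\delta^s$. As in [1], the input that reaches a certified state depends on the actual fault.

## IV. Examples

### A. Norrbin's Ship Model

The heading model in [1] has the form
$$\dot x_1=x_2,\qquad \dot x_2=-k_1(x_2+x_2^3)+k_2u,\qquad u\in[u_-,u_+],$$
with $k_1,k_2>0$. Trajectories are bounded on finite horizons, so the cubic term can be cut off far away. The fields $X_1$ and $[X_0,X_1]$ are independent everywhere, so $s=2$.

Apply $u_+,u_-,u_+$ for durations $t_1,t_2,t_3$. The logarithm of the signature is
$$(t_1+t_3)e(u_+)+t_2e(u_-)+\tfrac12t_2(t_1-t_3)[e(u_+),e(u_-)].$$
This has full rank at $(1/4,1/2,1/4)$, which gives an explicit reference input. A maneuver of duration $O(\sqrt\epsilon)$ thus certifies states against all faults of size $\epsilon$. We do not claim that the exponent $1/2$ is optimal for this particular model.

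### B. A Cascaded System and Optimality

For $s\ge1$, consider the lower triangular system in $\mathbb R^{s+2}$
$$\dot z_0=u_1,\qquad\dot z_1=u_2,\qquad\dot z_k=z_{k-1}u_1\ \ (2\le k\le s),\qquad\dot y=u_3, \tag{14}$$
with $|u_1|+|u_2|+|u_3|\le1$. It satisfies the bracket condition of step $s$ everywhere. The fault adds the constant $\epsilon$ to $\dot z_s$.

**Proposition 3.** For every positive function $\omega(\epsilon)=o(\epsilon^{1/s})$, there is a compact path-connected initial set for (14) such that
$$\limsup_{\epsilon\to0}\frac{\operatorname{vol}(\mathbb X_1\setminus\mathbb Y_1)}{\omega(\epsilon)}=\infty .$$

*Proof.* Let $\varrho$ be the minimum-time distance of the $z$-system with $|u_1|+|u_2|\le1$. It is a left-invariant homogeneous distance on the filiform Carnot group, so its balls have volume proportional to a fixed power of the radius. Translation by $\epsilon$ in $z_s$, written $z\mapsto z+\epsilon\mathbf e$, is central. It moves every point by the same distance $r=c_s\epsilon^{1/s}$.

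Let $\mathscr X_0$ be the graph of a function $\varphi$ that is $1$-Lipschitz for $\varrho$ on the ball of radius $3$ about the origin. Moving from $z'$ to $z$ leaves an input budget of at most $1-\varrho(z',z)$ for changing $y$. So the fiber of $\mathbb X_1$ over each $z$ in this ball is exactly $[\varphi(z)-1,\varphi(z)+1]$. The fault translates $\mathbb X_1$ by $\epsilon\mathbf e$. For small $\epsilon$, the lost volume is therefore at least
$$N_\epsilon(\varphi)=\int_{\varrho(0,z)\le2}|\varphi(z)-\varphi(z-\epsilon\mathbf e)|\,dz .$$

Take a maximal $3r$-separated set $\Lambda$ in the unit ball, and let $\varphi_r=\max\{0,\,r/2-\varrho(\cdot,\Lambda)\}$. On the balls of radius $r/4$ about $\Lambda$ we have $\varphi_r(z)\ge r/4$ and $\varphi_r(z-\epsilon\mathbf e)=0$. These balls have total volume bounded below, since the concentric balls of radius $3r$ cover the unit ball. Hence $N_\epsilon(\varphi_r)\ge c'\epsilon^{1/s}$.

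The seminorms $N_\epsilon/\omega(\epsilon)$ are thus not uniformly bounded on the Banach space of $\varrho$-Lipschitz functions modulo constants. The uniform boundedness principle gives one $\varphi$ on which they are unbounded as $\epsilon\to0$. Scale it to be $1$-Lipschitz. ∎

The nominal system is itself off-nominal of size $\epsilon$. Any solution of Problem 1 therefore has $\mathbb X^+\setminus\mathbb X^-\supseteq\mathbb X_1\setminus\mathbb Y_1$ in this example. Taking $\omega(\epsilon)=\epsilon^{1/s}/\log(1/\epsilon)$ excludes every exponent above $1/s$. The lost states lie within $\epsilon$ of $\partial\mathbb X_1$, so the dimension bound in Corollary 1 is attained as well.

## V. Conclusion

For smooth control-affine systems that are strongly accessible of step $s$, two nominal reachable sets and one fixed input enclose every off-nominal reachable set of small size $\epsilon$. The volume left undecided is at most $\epsilon^{1/s-o(1)}$ at every positive horizon, and the exponent is optimal for this class.

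Three questions remain. We obtain the endpoint rate $O(\epsilon^{1/s})$ only for almost every horizon. The constants $C_\beta$ come from compactness and are not explicit, although the constants needed for soundness follow from derivative and rank bounds. Our optimality example uses a rough initial set, and we have not determined the optimal exponent for a single initial state.

## Appendix: Generalizations

### A. Analytic Systems

Let the $f_i$ be analytic and $\mathscr X_0=\{x_0\}$. Then Assumption 1 holds for some $s$ whenever any state can be guaranteed at all.

Indeed, the set where brackets of all lengths fail to span is closed, and is invariant under the flows of constant inputs [18]. If $(0,x_0)$ lies outside it, Gronwall's inequality keeps the closed reachable sets outside it, and compactness gives a uniform $s$. If $(0,x_0)$ lies in it, the nominal reachable set has empty interior [18]. The translations used in Corollary 1 then remove any prescribed state by an arbitrarily small fault.

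### B. Spheres in Groups of Polynomial Growth

Tessera asked whether spheres of radius $k$ in a group of growth degree $Q$ have size $O(k^{Q-1})$ [11, Question 20]. Breuillard and Le Donne obtained the exponent $Q-2/(3\ell)$ for nilpotent groups of class $\ell\ge3$ [19]. Proposition 1 gives the predicted exponent up to an arbitrarily small loss.

**Corollary 2.** In a group of polynomial growth of degree $Q\ge1$ with a finite symmetric generating set, the sphere of radius $k$ has $O(k^D)$ elements for every $D>Q-1$.

*Proof.* By the theorems of Gromov and Pansu [20], the rescaled word metrics converge in the pointed Gromov–Hausdorff sense to a Carnot group $H$ of homogeneous dimension $Q$, with a homogeneous geodesic distance. Take $G=\mathbb R\times H$, $S_r=\{r\}\times B_r$, and $\mathcal O_1=\{1\}\times\{h:d(1,h)<1\}$. Then (S) holds. Rays are $1$-Lipschitz curves in $H$, and a shadow lies in the union of the open balls of radius $R$ about $\gamma(-R)$.

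Rescale by $1/r$ the part of the $k$-sphere lying in a ball of radius $r$. Every limit as $r\to\infty$ and $r/k\to0$ is exposed: take as rays the limits of geodesics coming from the identity, and use the triangle inequality.

Fix $D'\in(Q-1,D)$, and a $\kappa<1/2$ that is allowed by Proposition 1 for $D'$ and satisfies $\kappa^{-D'}\le(2\kappa)^{-D}$. By compactness there is $A$ such that, for $A\le r\le k/A$, each such part is covered by at most $(2\kappa)^{-D}$ balls of radius $2\kappa r$. The sphere is covered by boundedly many balls of radius $k/A$. Iterating down to radius $A$ proves the claim. ∎
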